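# Online Location Trace Privacy under Markov Mobility: A Polynomial-Time Approximation Scheme for Euclidean, Hamming and Doubling Distortions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user moves among $N$ locations according to a known Markov chain and reports a perturbed location at each of $T$ timestamps. The online mechanism that minimizes the mutual information between the true and released traces solves a program with exponentially many variables. We show that it can be approximated in polynomial time when the distortion is Euclidean, Hamming, $\ell_1$, or a metric of bounded doubling dimension. For every fixed $\epsilon>0$ and every chain, a randomized algorithm constructs an online mechanism that meets all positive per-timestamp distortion budgets within a factor $1+\epsilon$. The mechanism leaks at most $1+\epsilon$ times the optimum, up to an exponentially small rounding error, and remembers $O(\log N+\log T)$ bits between reports. For arbitrary metrics the algorithm takes quasi-polynomial time. For the Lagrangian form of the problem, we show that quasi-polynomial time is necessary under the randomized Exponential Time Hypothesis. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, that form also has no fully polynomial scheme even on a line, and no constant-factor approximation without the triangle inequality.**

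***Index Terms*—Location trace privacy, nonanticipative rate-distortion function, approximation scheme, hardness of approximation.**

## I. Introduction

A phone that queries a location-based service repeatedly gives the provider a sequence of correlated positions. A Location Privacy Protection Mechanism (LPPM) must perturb each position before the next is known, while accounting for everything its earlier reports have revealed.

Zhang, Li, Tandon and Li [1] measured the privacy loss by the mutual information between the true and released traces. They asked for an LPPM that is optimal, online and efficiently computable. The obstacle is that a general LPPM has about $N^{2T}$ parameters. They therefore restricted the memory of the mechanism to one timestamp and optimized one timestamp at a time, which gives no approximation guarantee against unrestricted mechanisms.

We show that the three goals can be met together, to any fixed relative accuracy, for the mobility model and both distortion functions named in [1].

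### A. Related work

The minimum online leakage is the nonanticipative rate-distortion function of Gorbunov and Pinsker [2]. Atay, Chandrasekaran and Kostina [3] show that it determines the rate of sequential source coding up to a logarithmic gap. They note that it is a convex program, but one over whole histories. It is tractable for special sources, such as Gauss–Markov sources under squared error [4] and the binary symmetric chain [5].

For general finite chains, Erdemir, Dragotti and Gündüz [6] derive a decision process whose state is the provider's posterior, and apply deep reinforcement learning. He, Charalambous and Stavrou [7] discretize the space of posteriors, but a fine grid on that space has size exponential in $N$. Economists study the same optimization as dynamic rational inattention, and have obtained optimality conditions and iterative methods [8], [9]. To our knowledge, no earlier method has both polynomial running time and a $(1+\epsilon)$ guarantee for general chains.

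The relative guarantee matters. One could disclose the true location every $\epsilon^{-1}\log N$ timestamps and optimize each block exhaustively. This takes quasi-polynomial time and loses $\epsilon T$ nats, which can far exceed the optimum when reports are frequent.

Several of our ingredients are borrowed. Correcting a public distribution only when it answers a query badly, with relative entropy as the potential, is due to Hardt and Rothblum [10]. Sampling the queries is in the spirit of label-efficient prediction [11]. Our coding distribution uses a damped Bayes update, as in [12], and is truncated as in Tunstall coding [13]. The convexity used in Lemma 1 is also used by Miao and Xing [9]. The lower bounds use graph entropy [14], randomized witnesses as in Feige and Kilian [15], and square-root-size blocks as in [16].

### B. Contributions

- We give a polynomial-time approximation scheme for the online privacy-utility tradeoff under Euclidean, $\ell_1$ and bounded-doubling distortions. The chain need not be stationary, reversible or mixing.
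- We construct a decoder with polynomially many states, without knowing the optimal LPPM, that can nevertheless imitate it. One convex program then finds the best way to drive this decoder.
- For general metrics the scheme takes time $N^{O(\log N)}$ at fixed accuracy, up to polynomial factors. We prove a nearly matching conditional lower bound, and show that both the approximation and the triangle inequality are needed.

Section II states the problem and Section III collects preliminaries. Section IV gives the main results, Section V the algorithm, and Section VI concludes. Proofs are in the Appendix.

## II. Problem Statement

### A. Location Trace Model

The trace $\boldsymbol L=(L_1,\dots,L_T)$ is a Markov chain on a set $\mathcal X$ of $N\ge2$ locations. It has initial distribution $p_1$ and transition matrices $M_1,\dots,M_{T-1}$. We append a constant $L_{T+1}$, with corresponding matrix $M_T$, and write $L^t=(L_1,\dots,L_t)$. Logarithms are natural and all input numbers are rational.

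### B. Online Release and Threat Model

An online LPPM draws $U_t\in\mathcal X$ from a kernel $q_t(u_t\mid l^t,u^{t-1})$. The provider knows the chain and the LPPM, observes $\boldsymbol U=(U_1,\dots,U_T)$, and is computationally unbounded.

An LPPM is *finite-state* if it draws a memory state $G_t$ from a kernel $q_t(g_t\mid g_{t-1},l_t)$ and releases a function of $G_t$.

### C. Privacy and Utility Metrics

The leakage is $I(\boldsymbol L;\boldsymbol U)$, and the distortion at timestamp $t$ is $\mathbb E\,d(L_t,U_t)$. Unless stated otherwise, $d$ is a metric, and distinct points are allowed to be at distance zero.

An *$\ell_1$ metric* is given by vectors assigned to the locations, with their $\ell_1$ distances. Hamming and Manhattan distances are examples. A Euclidean metric is also given by coordinates, in any dimension. A metric has *doubling dimension* at most $\kappa$ if every ball is covered by $2^\kappa$ balls of half its radius. One can always take $\kappa\le\log_2N$.

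### D. Problem

***Definition 1:*** For positive budgets $\boldsymbol D=(D_t)$ and positive weights $\boldsymbol\lambda=(\lambda_t)$, let
$$\mathcal L^*(\boldsymbol D)=\min\big\{I(\boldsymbol L;\boldsymbol U):\ \mathbb E\,d(L_t,U_t)\le D_t\text{ for all }t\big\},$$
$$F^*(\boldsymbol\lambda)=\min\Big\{I(\boldsymbol L;\boldsymbol U)+\sum_t\lambda_t\,\mathbb E\,d(L_t,U_t)\Big\}.$$
Both minima range over all online LPPMs.

Here all timestamps are optimized jointly. Thus $\mathcal L^*$ is at most the sequentially minimized quantity in [1, Proposition 2].

## III. Preliminaries

For a nonnegative vector $w$ on $\mathcal X$, write $w(h)=\sum_xw(x)h(x)$ for a function $h$, and $w(S)=\sum_{x\in S}w(x)$ for a set $S$. Put $d_v=d(\cdot,v)$. A *median* of $w$ is a location $v$ that minimizes $w(d_v)$.

Relative entropy is denoted by $\mathrm{KL}$. The homogeneous extension of entropy is
$$\mathcal H(w)=\sum_xw(x)\log\frac{w(\mathcal X)}{w(x)}.$$

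If $W-L_t-L_{t+1}$ is a Markov chain, expanding $H(L_t,L_{t+1}\mid W)$ in two ways gives
$$H(L_{t+1}\mid W)-H(L_t\mid W)=H(L_{t+1}\mid L_t)-H(L_t\mid L_{t+1},W).\tag{1}$$
Hence the left side cannot decrease when $W$ is replaced by a finer variable with the same Markov property. Also, since conditional entropy is concave in the joint law, $w\mapsto\mathcal H(wM_t)-\mathcal H(w)$ is convex.

The randomized Exponential Time Hypothesis (ETH) says that no bounded-error algorithm decides 3SAT formulas of size $n$ in time $2^{o(n)}$ [17].

## IV. Complexity of the Online Privacy-Utility Tradeoff

### A. Approximation Scheme

For $0<\epsilon<1$, the exponent below is
$$\Gamma=\begin{cases}O(\epsilon^{-4})&\text{for Euclidean and }\ell_1\text{ metrics},\\ O\big((1+\kappa)\epsilon^{-5}\big)&\text{for metrics of doubling dimension }\kappa.\end{cases}$$
We write $\mathrm{poly}$ for a fixed polynomial in $T$, the input length and $\log(1/\delta)$, where $0<\delta<1$ is a rounding tolerance.

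***Theorem 1:* Weighted Tradeoff.** *For every Markov chain and all positive weights, a randomized algorithm runs in time $N^{O(\Gamma)}\mathrm{poly}$ and outputs a finite-state LPPM, together with a number $\hat I\ge I(\boldsymbol L;\boldsymbol U)$. The LPPM has at most $2TN^{\Gamma+1}$ memory states per timestamp. With probability at least $1-\delta$,*
$$\hat I+\sum_t\lambda_t\,\mathbb E\,d(L_t,U_t)\le(1+\epsilon)F^*(\boldsymbol\lambda)+\delta.$$

***Theorem 2:* Per-Timestamp Budgets.** *For every Markov chain and all positive budgets, a randomized algorithm runs in time $N^{O(\Gamma)}\mathrm{poly}$. With probability at least $1-\delta$, it outputs a finite-state LPPM with $O(\Gamma\log N+\log T)$ bits of memory state such that*
$$I(\boldsymbol L;\boldsymbol U)\le(1+\epsilon)\mathcal L^*(\boldsymbol D)+\delta,\qquad \mathbb E\,d(L_t,U_t)\le(1+\epsilon)D_t\quad\text{for all }t.$$

For fixed $\epsilon$, the running time is polynomial for Euclidean, $\ell_1$ and bounded-doubling metrics. It is $N^{O(\log N)}\mathrm{poly}$ for every metric. As in [1], the optimization is done in advance, and each report only requires sampling from a stored table.

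### B. Lower Bounds

Approximating $F^*$ within a factor $\rho$ means returning, with probability at least $2/3$, a number between $F^*$ and $\rho F^*+2^{-N}$.

***Theorem 3:* Limits of Efficient Approximation.** *The following hold even for time-homogeneous chains, equal weights and $T\le N$.*

1. *For Euclidean distance on a line, $F^*$ cannot be approximated within $1+\epsilon$ in time polynomial in the input length and $1/\epsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *There is $\epsilon_0>0$ such that, for metrics with nonzero distances in $\{1,2\}$, $F^*$ cannot be approximated within $1+\epsilon_0$ in time $N^{O((\log N)^{1-\eta})}$ for any $\eta\in(0,1)$, unless randomized ETH fails.*
3. *For $\{0,1\}$-valued distortions that need not be metrics, $F^*$ cannot be approximated within any constant factor in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

## V. Algorithm for Generating Near-Optimal LPPMs

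From now on $1/\epsilon$ is an integer that is at least $24$. Constant factors in $\epsilon$ are absorbed at the end.

### A. Optimizing over a Release Graph

***Definition 2:*** A *release graph* has layers $0,\dots,T$, a single root in layer $0$, and edges between consecutive layers. Each node $g$ other than the root has a label $v(g)\in\mathcal X$. Layer $t\ge1$ has two kinds of nodes.

- An *ordinary node* has exactly one incoming edge.
- For each $x\in\mathcal X$, the *reset node* $(t,x)$ has label $x$ and an incoming edge from every node of layer $t-1$. It may be entered only when $L_t=x$.

For an edge $e$ entering layer $t$, let the variable $f_e(x)\ge0$ represent the probability that $e$ is used and $L_t=x$. Let $f_g$ be the sum of the vectors $f_e$ entering $g$. We impose three linear constraints:

- The vectors leaving the root sum to $p_1$.
- The vectors leaving a node $g$ in layer $1\le t<T$ sum to $f_gM_t$.
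- The vectors entering $(t,x)$ are supported on $x$.

We minimize
$$H(L_1)+\sum_{t=1}^T\ \sum_{g\in\text{layer }t}\Big[\mathcal H(f_gM_t)-\mathcal H(f_g)+\lambda_tf_g(d_{v(g)})\Big].\tag{2}$$

***Lemma 1:*** *Program (2) is convex. Every feasible point defines a finite-state LPPM whose memory states are the nodes. Its weighted distortion equals the distortion part of (2), and its leakage is at most the entropy part.*

It remains to find a small graph on which (2) is close to $F^*$.

### B. Tests

We will maintain a public distribution $w$ and release its median. Tests detect when that median is a poor report for another distribution $\beta$.

***Definition 3:*** An *$(A,m)$ test system*, with $A,m\ge1$, assigns a list of tests to each $v\in\mathcal X$. Test $j$ has a weight $\nu_j>0$, a region $B_j\subseteq\mathcal X$, and at most $m$ subsets of $B_j$. It is *violated* by $(\beta,w)$ if one of its subsets $S$ has $\beta(S)\ge w(S)+\epsilon$. We require
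$$\sum_{j:\,x\in B_j}\nu_j\le A\,d(x,v)\qquad\text{for all }x.\tag{3}$$
Whenever $v$ is a median of $w$, we also require, for all distributions $\beta$ and locations $u$,
$$\beta(d_v)-\beta(d_u)\le6\epsilon\,d(u,v)+\sum_{j\text{ violated}}\nu_j.\tag{4}$$

***Lemma 2:*** *Every $\ell_1$ metric has a test system with $A=2$ and $m=1$. Every metric of doubling dimension $\kappa$ has one with $A=8/\epsilon$ and $m\le(8/\epsilon)^{\kappa+1}$. Both can be constructed in time polynomial in the input length and $1/\epsilon$.*

### C. Building the Graph

Set
$$\Gamma=\big\lceil6A\epsilon^{-4}+\epsilon^{-3}\log m\big\rceil.$$
The following *tracker* reads replies to tests and produces reports. It keeps a distribution $w$ for choosing reports, a distribution $z$ for predicting replies, and the probability $Q$ that it has assigned to the replies since the last reset.

**Algorithm 1: The tracker at timestamp $t$**

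1. If $t=1$, set $w=z=p_1$ and $Q=1$. Otherwise set $w\leftarrow wM_{t-1}$ and $z\leftarrow zM_{t-1}$.
2. Start a *round*. Let $v$ be the first median of $w$ in a fixed order. Arrange the tests of $v$ and a symbol STOP by weighted sampling without replacement. STOP has weight $1$, and test $j$ has weight $\epsilon^{-3}\lambda_t\nu_j$.
3. Follow this order until STOP is reached or a correction is made. At test $j$, put $p=z(B_j)$ and read one of two kinds of reply.
   - *Pass.* Multiply $Q$ by $1-\epsilon p$. Multiply $z$ by $1-\epsilon$ on $B_j$, and normalize it.
   - *Correction.* The reply names a set $S$ of the test. It is allowed only if $p>0$ and $0<w(S)\le1-\epsilon$. Multiply $Q$ by $\epsilon p/m$, and set $z\leftarrow\frac12z+\frac12z(\cdot\mid B_j)$. Rescale $w$ on $S$ and on its complement so that it remains a distribution and $w(S)$ rises by $\epsilon$.
4. If $Q<N^{-\Gamma}$, *reset*: read and release $L_t$, make $w$ and $z$ the point mass at $L_t$, and set $Q=1$. Otherwise, release $v$ if the round ended at STOP, and return to step 2 if it ended with a correction.

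Each correction at least halves $Q$, so a timestamp has at most $\Gamma\log_2N+1$ rounds. We can therefore draw in advance an independent order for every timestamp, round number and $v$. Call this collection the *seed* $\xi$.

A seed defines a release graph. An ordinary node in layer $t$ consists of a starting node, which is the root or an earlier reset node, and a list of replies that takes the tracker from there through timestamp $t$ without a reset. Its label is the location released at $t$. Its parent is the node reached by the same run at $t-1$.

***Lemma 3:*** *The graph has at most $2TN^{\Gamma+1}$ nodes per layer and can be constructed in time $N^{O(\Gamma)}\mathrm{poly}$.*

***Proposition 1:*** *If $\mathrm{val}(\xi)$ is the minimum of (2) on this graph, then*
$$\mathbb E\,\mathrm{val}(\xi)\le(1+18\epsilon)F^*(\boldsymbol\lambda).$$

The algorithm draws a seed, builds its graph and solves (2).

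The proof of Proposition 1 answers the tests using the posterior induced by an optimal LPPM. These replies are computed from that LPPM's reports and the reset locations, so they cause no further leakage. Their description length only affects the size of the graph. It is therefore enough to bound that length by a large constant times $F^*$.

## VI. Conclusion and Future Work

For Markov mobility and the usual location metrics, the optimal online tradeoff can be approximated to any fixed relative accuracy in polynomial time. The exponent is large, so this is a complexity result and we make no claim of practical speed. Reducing the exponent is the main next step. Squared-error distortion, unknown mobility models and the offline tradeoff are not covered by our scheme.

## Appendix

### A. Proof of Lemma 1

Convexity was noted after (1). Given a feasible point, let the mechanism at node $g$ with current location $x$ choose an outgoing edge $e$ with probability proportional to $f_e(x)$. By induction on $t$, the probability that it uses $e$ and $L_t=x$ is $f_e(x)$. This proves the distortion claim.

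Since $G_t$ is drawn from $(G_{t-1},L_t)$ with fresh randomness,
$$I(\boldsymbol L;G^T)\le\sum_t\big[H(G_t\mid G_{t-1})-H(G_t\mid G_{t-1},L_t)\big]=\sum_tI(L_t;G_t\mid G_{t-1}).$$
An ordinary node determines its parent, and a reset node determines $L_t$. Hence $H(L_t\mid G_{t-1},G_t)=H(L_t\mid G_t)$. The bound becomes $\sum_t[H(L_t\mid G_{t-1})-H(L_t\mid G_t)]$, which is the entropy part of (2). The reports are functions of $G^T$. ∎

### B. Proof of Lemma 2

*1) $\ell_1$ metrics.* Cutting each coordinate between consecutive values gives
$$d(x,y)=\sum_j\alpha_j\,|1_{S_j}(x)-1_{S_j}(y)|$$
with polynomially many terms and $\alpha_j>0$. For a given $v$, take complements where necessary so that $v\notin S_j$. Test $j$ has region $S_j$, the single set $S_j$, and weight $2\alpha_j$. Then (3) holds with $A=2$.

We have $d_v-d_u=\sum_{j:u\in S_j}\alpha_j(2\cdot1_{S_j}-1)$. If $v$ is a median of $w$, then $w(d_v-d_u)\le0$, so
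$$\beta(d_v-d_u)\le2\sum_{j:\,u\in S_j}\alpha_j\big(\beta(S_j)-w(S_j)\big)\le2\epsilon\,d(u,v)+\sum_{j\text{ violated}}2\alpha_j.$$

*2) Doubling metrics.* Create one test for each $r\in\{2^i:i\in\mathbb Z\}$ whose ring $\{u:r\le d(u,v)<2r\}$ is nonempty. Give it weight $2r$ and region $\{x:d(x,v)\ge\epsilon r/2\}$. Summing $2r$ over $r\le2d(x,v)/\epsilon$ proves (3) with $A=8/\epsilon$.

Choose a maximal subset of the ring with pairwise distances greater than $\epsilon r$. Applying the doubling property $\lceil\log_2(4/\epsilon)\rceil$ times shows that it has at most $(8/\epsilon)^\kappa$ points. For each chosen point $y$, define
$$h_y(x)=d(x,v)+d(v,y)-d(x,y),\qquad S_{y,i}=\{x:h_y(x)\ge i\epsilon r\},\quad1\le i\le4/\epsilon.$$
These are the sets of the test. The triangle inequality gives $0\le h_y<4r$ and $h_y(x)\le2d(x,v)$, so they lie in its region.

If $d(u,v)=0$, then (4) is trivial. Otherwise consider the ring containing $u$. If its test is violated, the left side of (4) is at most $d(u,v)<2r$. If not, take a chosen point $y$ within $\epsilon r$ of $u$. Using $w(d_v-d_y)\le0$ and rounding $h_y$ down to a multiple of $\epsilon r$,
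$$\beta(d_v-d_u)\le\epsilon r+\beta(h_y)-w(h_y)\le2\epsilon r+\epsilon r\sum_i\big(\beta(S_{y,i})-w(S_{y,i})\big)\le6\epsilon r.$$
Since $r\le d(u,v)$, this proves (4). ∎

### C. Proof of Lemma 3

Fix the seed and a starting node. At each test, the factors applied to $Q$ by the allowed replies sum to at most $1$. Hence the values of $Q$ over any prefix-free family of reply lists sum to at most $1$.

The lists that finish timestamp $t$ without a reset are prefix-free and have $Q\ge N^{-\Gamma}$. There are thus at most $N^\Gamma$ of them. There are at most $TN$ starting nodes, which gives the size bound.

Since $Q$ never increases between resets, we only need to explore partial lists with $Q\ge N^{-\Gamma}$. There are at most $N^\Gamma$ of each length. Each has at most $T+\Gamma\log_2N$ rounds, with polynomially many replies per round.

For exact arithmetic, store $w$ and $z$ as integer vectors up to normalization. Transitions and passes add polynomially many bits. Each of the at most $\Gamma\log_2N$ corrections multiplies the bit length by a constant. All numbers therefore have $N^{O(\Gamma)}\mathrm{poly}$ bits. ∎

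### D. Proof of Proposition 1

*1) Replies from an optimal LPPM.* Let $\boldsymbol U$ attain $F^*$, with $(\boldsymbol L,\boldsymbol U)$ independent of $\xi$. We run the tracker alongside it. Put $Y_t=L_t$ if the tracker resets at $t$, and $Y_t=\bot$ otherwise. Define
$$O_t=(\xi,U^t,Y^t),\qquad\beta_t=\Pr(L_t\in\cdot\mid O_{t-1},U_t).$$
At timestamp $t$, answer a test with its first set satisfying $\beta_t(S)\ge w(S)+\epsilon$. Pass if there is none. Part 2 shows that these replies are allowed.

The replies at $t$, and whether a reset occurs, are functions of $(O_{t-1},U_t)$. The orders reserved for timestamps $t$ and later are independent of $(L^t,U^t,Y^{t-1})$ and the earlier orders, so $\beta_t$ does not depend on them. Because the LPPM is online, $O_t-L_t-L_{t+1}$ is a Markov chain. All random variables here take finitely many values.

Let $R$ be the expected number of resets and $K$ the expected number of corrections. Set
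$$J=\sum_tI(L_t;O_t\mid O_{t-1}),\qquad\Delta^*=\sum_t\lambda_t\,\mathbb E\,d(L_t,U_t),\qquad\Phi=J+\Delta^*.$$
By the chain rule,
$$J\le I(\boldsymbol L;O_T\mid\xi)\le I(\boldsymbol L;\boldsymbol U)+H(Y^T\mid\boldsymbol U,\xi).$$
Given $(\boldsymbol U,\xi,Y^{t-1})$, it is known whether $Y_t=\bot$. The last entropy is therefore at most $R\log N$, and
$$\Phi\le F^*+R\log N.\tag{5}$$

*2) Two potentials.* We follow $\mathrm{KL}(\beta_t\|w)$ and $\mathrm{KL}(\beta_t\|z)$. Let $\bar\beta$ be the law of $L_{t-1}$ given $O_{t-1}$. It equals $\beta_{t-1}$ if there was no reset at $t-1$. After a reset, $\bar\beta=w=z$.

For any distribution $y$ determined by $O_{t-1}$,
$$\begin{aligned}\mathbb E\,\mathrm{KL}(\beta_t\|yM_{t-1})&=\mathbb E\,\mathrm{KL}(\bar\beta M_{t-1}\|yM_{t-1})+I(L_t;U_t\mid O_{t-1})\\&\le\mathbb E\,\mathrm{KL}(\bar\beta\|y)+I(L_t;O_t\mid O_{t-1}).\end{aligned}$$
At the start of timestamp $1$, each potential has expectation $I(L_1;U_1)$. Both are nonnegative, and a reset lowers them to zero. Telescoping gives, for each potential,
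$$\mathbb E\sum_{\text{replies}}(\text{signed decrease caused by the reply})\le J.\tag{6}$$

Consider a correction, and put $a=w(S)$ and $b=\beta_t(S)\ge a+\epsilon$. It decreases $\mathrm{KL}(\beta_t\|w)$ by
$$b\log\frac{a+\epsilon}{a}+(1-b)\log\frac{1-a-\epsilon}{1-a},$$
with $0\log0=0$. This is smallest at $b=a+\epsilon$, where it is a binary relative entropy. By Pinsker's inequality it is at least $2\epsilon^2$. Passes leave $w$ unchanged, so (6) gives
$$K\le J/(2\epsilon^2).\tag{7}$$

No reply shrinks the support of $z$ or increases $\mathrm{KL}(\beta_t\|w)$. By induction, both potentials stay finite. At a correction $\beta_t(S)\ge\epsilon$, so $w(S)>0$ and $z(B_j)>0$. Also $w(S)\le1-\epsilon$. Thus the replies are allowed.

*3) Distortion.* Condition on $U_t$, $\beta_t$ and the tracker's history at the start of a round. The round's order is still fresh. Both $w$ and $\beta_t$ stay fixed until the round ends, and so does the set of violated tests. Put
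$$\theta=\lambda_t\sum_{j\text{ violated}}\nu_j,\qquad s=\frac1{1+\epsilon^{-3}\theta}.$$
The round ends at the first item among STOP and the violated tests. Therefore
$$\Pr(\text{STOP})=s,\qquad\Pr(\text{correction})=\epsilon^{-3}\theta s,\qquad\Pr(\text{test }j\text{ is asked})\le\epsilon^{-3}\lambda_t\nu_js.\tag{8}$$
For the last bound, test $j$ must precede STOP and every violated test other than itself.

Let $\Delta$ be the expected sum of $\lambda_t\beta_t(d_v)$ over the rounds that end at STOP. By (8), the expected sum of $\theta$ over these rounds is $\epsilon^3K$.

Apply (4) with $u=U_t$, and use $d(u,v)\le\beta_t(d_u)+\beta_t(d_v)$. At most one round per timestamp ends at STOP, so
$$(1-6\epsilon)\Delta\le(1+6\epsilon)\Delta^*+\epsilon^3K.$$
By (7) and $\epsilon\le1/24$,
$$\Delta\le(1+16\epsilon)\Delta^*+\epsilon J\le2\Phi.\tag{9}$$
Combining (3), (8) and (9) also gives
$$\mathbb E\sum_{\text{tests asked}}\beta_t(B_j)\le A\epsilon^{-3}\Delta\le2A\epsilon^{-3}\Phi.\tag{10}$$

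*4) Resets are rare.* Define the *length* $\ell\ge0$ of a reply as minus the logarithm of the factor it applies to $Q$. A pass decreases $\mathrm{KL}(\beta_t\|z)$ by
$$\ell+\beta_t(B_j)\log(1-\epsilon)\ \ge\ \epsilon\ell-2\epsilon\beta_t(B_j).$$
A correction multiplies $z$ by at least $1/2$ everywhere, and by at least $1/(2p)$ on $B_j$. Since $\beta_t(B_j)\ge\epsilon$, it decreases this potential by at least
$$\epsilon\log(1/p)-\log2\ \ge\ \epsilon\ell-\epsilon\log(m/\epsilon)-1.$$
Insert these bounds in (6), and use (7), (10) and $\log(1/\epsilon)\le1/\epsilon$:
$$\begin{aligned}\mathbb E\sum\ell&\le\frac J\epsilon+4A\epsilon^{-3}\Phi+K\Big(\frac2\epsilon+\log m\Big)\\&\le\big(6A\epsilon^{-3}+\epsilon^{-2}\log m\big)\Phi\ \le\ \epsilon\Gamma\Phi.\end{aligned}$$
Each reset requires a total length of at least $\Gamma\log N$ since the previous reset or the start. Hence $R\log N\le\epsilon\Phi$, and (5) gives
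$$\Phi\le F^*/(1-\epsilon).\tag{11}$$

*5) A feasible point.* Let $G_t$ be the node reached by the tracker. It is a function of $O_t$. For each seed, the values
$$f_e(x)=\Pr\big((G_{t-1},G_t)=e,\ L_t=x\mid\xi\big)$$
satisfy the constraints of (2), because $O_t-L_t-L_{t+1}$ is a Markov chain.

A reset has zero distortion. Any other report $v$ has conditional expected distortion $\beta_t(d_v)$. The distortion part of (2), averaged over $\xi$, is thus at most $\Delta$. By (1), the averaged entropy part satisfies
$$\begin{aligned}&H(L_1)+\sum_t\big[H(L_{t+1}\mid G_t,\xi)-H(L_t\mid G_t,\xi)\big]\\&\qquad\le H(L_1)+\sum_t\big[H(L_{t+1}\mid O_t)-H(L_t\mid O_t)\big]=J.\end{aligned}$$
Finally, (9) and (11) give
$$\mathbb E\,\mathrm{val}(\xi)\le J+\Delta\le\frac{1+16\epsilon}{1-\epsilon}F^*\le(1+18\epsilon)F^*.\qquad∎$$

### E. Proof of Theorem 1

By Lemma 1, $\mathrm{val}(\xi)\ge F^*$ for every seed. Proposition 1 and Markov's inequality give $\mathrm{val}(\xi)\le(1+36\epsilon)F^*$ with probability at least $1/2$. Try $O(\log(2/\delta))$ seeds and keep the best.

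Program (2) minimizes a convex function over an explicit rational polytope. The function is a linear term plus a signed sum of terms $a\log a$, with each $a\in[0,1]$ linear in the variables. The ellipsoid method, applied in the affine hull of the polytope, finds a feasible point within $\delta/2$ of the optimum in time polynomial in the program size and $\log(1/\delta)$ [18]. Take $\hat I$ to be its entropy part, rounded up by at most $\delta/2$. Lemmas 1–3 and a rescaling of $\epsilon$ prove the theorem for $\ell_1$ and doubling metrics.

For $N$ Euclidean points, a random Gaussian projection gives, with high probability, an $\ell_1$ metric $d'$ in dimension $O(\epsilon^{-2}\log N)$ with $d\le d'\le(1+\epsilon)d$ [19]. These inequalities can be checked after rounding the coordinates. Replacing $d$ by $d'$ increases the cost of every mechanism by a factor between $1$ and $1+\epsilon$, so the Euclidean case follows. ∎

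### F. Proof of Theorem 2

We use the standard multiplicative-weights method for packing problems [20]. Let $\eta$ be a small constant multiple of $\epsilon$, and fix a candidate leakage $b>0$. Associate with each output of Theorem 1 the load vector
$$a_0=\hat I/b,\qquad a_t=\mathbb E\,d(L_t,U_t)/D_t.$$

For a positive probability vector $(y_0,\dots,y_T)$, set $\lambda_t=by_t/(y_0D_t)$. If $b\ge\mathcal L^*(\boldsymbol D)$, then $F^*(\boldsymbol\lambda)\le b/y_0$. Theorem 1, with accuracy $\eta$ and tolerance at most $\eta b$, then returns a load with $\langle y,a\rangle\le1+2\eta$.

Start with $s=0\in\mathbb R^{T+1}$ and repeat these steps:

1. Call Theorem 1 with $y_i\propto e^{\eta s_i}$. Abandon $b$ if $\langle y,a\rangle>1+2\eta$.
2. Add $\gamma a$ to $s$, where $\gamma=1/\max(1,\max_ia_i)$.
3. Stop when $\sum\gamma\ge\eta^{-2}\log(T+1)$.

Each step raises $\log\sum_ie^{\eta s_i}$ by at most $\eta(1+\eta)(1+2\eta)\gamma$. Thus at all times
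$$\max_is_i\le\eta^{-1}\log(T+1)+(1+\eta)(1+2\eta)\sum\gamma.$$
Each step also raises $\sum\gamma$ or some $s_i$ by $1$, so there are $O(T\eta^{-2}\log(T+1))$ steps. Rounding $y$ to relative accuracy $\eta$ changes only the constants.

At the start of the trace, choose one of the returned LPPMs with probability proportional to its $\gamma$. Distortion is linear and mutual information is convex in the channel. The mixture therefore has leakage at most $(1+O(\eta))b$ and distortions at most $(1+O(\eta))D_t$. Remembering the choice takes $O(\log(T/\eta))$ bits.

Try $b=(\delta/2)(1+\eta)^i$ for $i=0,1,\dots$, up to the first value exceeding $T\log N$, and keep the first success. There are polynomially many calls, so their total failure probability can be made at most $\delta$. If none fails, the selected $b$ is at most $\max\{\delta/2,(1+\eta)\mathcal L^*(\boldsymbol D)\}$. ∎

### G. Proof of Theorem 3

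In each construction, a secret $\omega$ is drawn at the start and $L_t=(\omega,t)$. This is a time-homogeneous chain. Since $L_1$ determines the trace, every channel from $\omega$ to $\boldsymbol U$ is an online LPPM.

Write $c(\omega,\boldsymbol u)=\lambda\sum_td((\omega,t),u_t)$. For every distribution $r$ on output sequences,
$$-\log\max_{\boldsymbol u}\mathbb E_\omega e^{-c(\omega,\boldsymbol u)}\ \le\ F^*\ \le\ -\mathbb E_\omega\log\sum_{\boldsymbol u}r(\boldsymbol u)e^{-c(\omega,\boldsymbol u)}.\tag{12}$$
The lower bound is the Gibbs variational inequality, applied to the law of $\omega$ given $\boldsymbol U$. The upper bound comes from the channel proportional to $r(\boldsymbol u)e^{-c(\omega,\boldsymbol u)}$.

*1) The line.* We reduce from Max-Cut on a graph with vertices $1,\dots,n$ and edge set $E$. Take $T=n$ and $\lambda=n^{-4}$.

The secret consists of three independent uniform choices: an oriented edge $(a,b)$, a sign $\sigma$, and a string $s$ of $\lceil\log_2(n+1)\rceil$ bits. Place $(\omega,t)$ at $X_t\in\{\pm1\}$, where $X_a=1$, $X_b=-1$, and $X_t=\sigma(-1)^{\langle s,t\rangle}$ otherwise, with $t$ written in binary.

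The vectors $X$ and $-X$ have the same law. For output positions $\boldsymbol u\in\{\pm1\}^n$,
$$c=\lambda\big(n-\langle X,\boldsymbol u\rangle\big),\qquad\mathbb E\langle X,\boldsymbol u\rangle^2=n-2+4\,\mathrm{cut}(\boldsymbol u)/|E|.$$
Let $r$ be uniform on a maximum cut and its negative. Expanding both sides of (12) gives
$$F^*=\lambda n-\frac{\lambda^2}2\Big(n-2+\frac{4\,\mathrm{maxcut}}{|E|}\Big)+O(n^{-12}).$$
Moving the locations to distinct points within $n^{-9}$ of $\pm1$ changes $F^*$ by $O(n^{-12})$. One more cut edge changes the displayed value by at least $4n^{-10}$, while $F^*=O(n^{-3})$. Accuracy $\epsilon=n^{-8}$ therefore determines the maximum cut for large $n$.

*2) General metrics.* We use Dinur's PCP theorem [21], with the standard reduction to bounded occurrence. It maps a formula of size $n_0$, in polynomial time, to a 3-CNF with $n=n_0\,\mathrm{polylog}\,n_0$ clauses in which each variable occurs $O(1)$ times. Satisfiable formulas stay satisfiable. Otherwise every assignment violates at least $\gamma n$ clauses, for an absolute constant $\gamma>0$.

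Split the clauses into $O(\sqrt n)$ groups of size $O(\sqrt n)$, and do the same for the variables. The $T=O(\sqrt n)$ groups are the timestamps. Each occurrence of a variable in a clause meets one group of each kind.

A *table* for a group assigns two bits to every occurrence meeting it. Their XOR is the value of the occurrence. In a clause group these values must satisfy every clause. In a variable group, occurrences of the same variable must have the same value. Add all tables as locations that the user never visits.

To generate the secret, draw $k=\Theta(\sqrt n)$ occurrences in sequence, each uniform among those sharing no group with an earlier draw. Choose the constant in $k$ so that at most $\gamma n/2$ occurrences are ever excluded. For each draw, also choose a uniform index $s\in\{0,1\}$ and a uniform bit $b$. Finally append $4T$ uniform padding bits.

A table for group $t$ *mismatches* $\omega$ if a drawn occurrence meets that group and the table's bit $s$ for it differs from $b$. Put $(\omega,t)$ at distance $1$ from the tables for group $t$ that do not mismatch $\omega$. Give every other pair of distinct locations distance $2$. This is a metric on $N=2^{O(\sqrt n\log n)}$ points. Set $\lambda=1$ and $\mu=(1+e^{-2})/2$.

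Suppose the formula is satisfiable. Split the value of each occurrence under a satisfying assignment into a uniformly random pair with that XOR, and use the same pair in both tables. Let $r$ be the resulting law. For every secret, the $k$ tested bits are independent and uniform under $r$, and each causes either zero or two mismatches. By (12),
$$F^*\le T-k\log\mu.$$

Suppose instead that every assignment violates at least $\gamma n$ clauses, and fix one table for each group. The variable tables define an assignment, so at least $\gamma n$ occurrences get different values in their two tables. There are at most $3n$ occurrences. Given the earlier draws, the next draw and its index therefore select a bit on which the tables disagree with probability at least $\gamma/12$.

Averaged over $b$, such a draw contributes the factor $e^{-1}$ to $e^{-c}$, and any other draw contributes $\mu>e^{-1}$. Thus
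$$\mathbb E_\omega e^{-c}\le e^{-T}\mu_1^k,\qquad\mu_1=\mu-\tfrac{\gamma}{12}(\mu-e^{-1})<\mu.$$

In an arbitrary output sequence, replace each entry that is not a table for its timestamp by such a table. This does not increase the cost unless $\omega$ is one of the at most $T$ secrets named in the sequence. That event has probability at most $T2^{-4T}\le e^{-T}\mu_1^k$, since $k\le T/2$ and $\mu_1\ge e^{-1}$. By (12),
$$F^*\ge T-k\log\mu_1-\log2.$$

For large $n$, the two bounds differ by a constant factor greater than $1$. An algorithm with the stated running time would decide the original formula in time
$$2^{O((\sqrt n\log n)^{2-\eta})}=2^{o(n_0)}.$$

*3) Non-metric distortions.* Feige and Kilian [15] show that, for every $\eta>0$, it is NP-hard under randomized reductions to distinguish $n$-vertex graphs with chromatic number $\chi\le n^\eta$ from those with independence number $\alpha\le n^\eta$.

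Let $\omega$ be a uniform vertex, let the timestamps be the edges, and add two locations $+$ and $-$. At the timestamp of edge $(a,b)$, secret $a$ has zero distortion to $+$, secret $b$ has zero distortion to $-$, and every other secret has zero distortion to both. All remaining pairs of distinct locations have distortion $1$. Take $\lambda=n$.

Each color class has a common output sequence with zero distortion, so $F^*\le\log\chi$. Conversely, the secrets with zero distortion to a fixed sequence form an independent set. By (12),
$$F^*\ge-\log(\alpha/n+e^{-n})\ge\log\frac n{2\alpha}.$$
The two cases give $F^*\le\eta\log n$ and $F^*\ge(1-\eta)\log n-\log2$. Since $\eta$ is arbitrary, every constant factor is excluded. ∎

## References

[1] W. Zhang, M. Li, R. Tandon, and H. Li, "Online location trace privacy: An information theoretic approach," *IEEE Trans. Inf. Forensics Security*, 2019.

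[2] A. K. Gorbunov and M. S. Pinsker, "Nonanticipatory and prognostic epsilon entropies and message generation rates," *Probl. Inf. Transm.*, 1973.

[3] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369, 2026.

[4] T. Tanaka, K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter, "Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs," *IEEE Trans. Autom. Control*, 2017.

[5] P. A. Stavrou, C. K. Kourtellaris, and C. D. Charalambous, "Information nonanticipative rate distortion function and its applications," arXiv:1405.1593, 2014.

[6] E. Erdemir, P. L. Dragotti, and D. Gündüz, "Privacy-aware time-series data sharing with deep reinforcement learning," arXiv:2003.02685, 2020.

[7] Z. He, C. D. Charalambous, and P. A. Stavrou, "A new finite-horizon dynamic programming analysis of nonanticipative rate-distortion function for Markov sources," arXiv:2411.11698, 2024.

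[8] J. Steiner, C. Stewart, and F. Matějka, "Rational inattention dynamics: Inertia and delay in decision-making," *Econometrica*, 2017.

[9] J. Miao and H. Xing, "Dynamic discrete choice under rational inattention," *Economic Theory*, 2023.

[10] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *Proc. FOCS*, 2010.

[11] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, 2005.

[12] L. Orseau, T. Lattimore, and S. Legg, "Soft-Bayes: Prod for mixtures of experts with log-loss," in *Proc. ALT*, 2017.

[13] B. P. Tunstall, "Synthesis of noiseless compression codes," Ph.D. dissertation, Georgia Institute of Technology, 1967.

[14] J. Körner, "Coding of an information source having ambiguous alphabet and the entropy of graphs," in *Trans. 6th Prague Conf. Information Theory*, 1973.

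[15] U. Feige and J. Kilian, "Zero knowledge and the chromatic number," *J. Comput. Syst. Sci.*, 1998.

[16] S. Aaronson, R. Impagliazzo, and D. Moshkovitz, "AM with multiple Merlins," in *Proc. CCC*, 2014.

[17] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, 2001.

[18] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[19] T. Figiel, J. Lindenstrauss, and V. D. Milman, "The dimension of almost spherical sections of convex bodies," *Acta Math.*, 1977.

[20] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: A meta-algorithm and applications," *Theory of Computing*, 2012.

[21] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, 2007.
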